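# Randomly localized conformal prediction: a direct proof of robustness to covariate shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomly localized conformal prediction (RLCP), introduced by Hore and Barber, calibrates a prediction set using weights centred at a random perturbation of the test feature. Their main theorem bounds the coverage lost under an unknown covariate shift. Its proof conditions on the random centre, invokes the validity of weighted conformal prediction, and estimates a total variation distance. We give a short, self-contained proof that needs none of these steps. For each fixed centre, we replace the shift by a constant and apply an elementary inequality for weighted ranks. The theorem follows by averaging. A different choice of constant improves all three coefficients in the bound, and we show that the improved coefficients are optimal.

***Keywords:*** conformal prediction, local coverage, covariate shift, weighted ranks, exchangeability

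## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)\in\mathcal X\times\mathcal Y$ be independent draws from an unknown distribution $P=P_X\times P_{Y|X}$. Given one more feature $X_{n+1}$, we want a set $\widehat C_n$ that contains its response $Y_{n+1}$ with probability at least $1-\alpha$. Conformal prediction (Vovk et al., 2005) achieves this for every $P$, provided that the test point also comes from $P$. Two stronger requirements often arise.

**Test-conditional coverage.** We may want coverage within a subpopulation, that is, conditional on $X_{n+1}\in B$. For nonatomic features, no informative method achieves this for all sets $B$ (Vovk, 2012; Lei and Wasserman, 2014). We therefore allow an error that depends on $B$.

**Coverage under covariate shift.** More generally, the test feature may have density proportional to an unknown function $g\ge0$ relative to $P_X$, while $P_{Y|X}$ stays the same. Write $\mathbb P$ and $\mathbb E$ for the model in which all $n+1$ points are i.i.d. from $P$, and $\mathbb P_g$ for the shifted model. For $0<\mathbb E[g(X_{n+1})]<\infty$ and any event $F$, the definition of the shift says that

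$$
\mathbb P_g(F)=\frac{\mathbb E[g(X_{n+1})\mathbf 1_F]}{\mathbb E[g(X_{n+1})]}. \tag{1}
$$

Conditioning on $X_{n+1}\in B$ is the case $g=\mathbf 1_B$.

### 1.1 Background: weights, localization, and unknown shifts

When $g$ is known, weighted conformal prediction (WCP) attains coverage under $\mathbb P_g$ by giving each observation weight $g(X_i)$ (Tibshirani et al., 2019). Guan (2023) instead weights observations by their proximity to the test feature, and adjusts the quantile level to retain marginal coverage.

Hore and Barber (2025) found that no adjustment is needed if the weights are centred at a suitably randomized point. Their main result, Theorem 3 of that paper, shows that the resulting method has approximate coverage for every $g$ that varies slowly over most of the feature space. Their marginal and test-conditional guarantees are special cases.

### 1.2 Our contributions

This note has three aims.

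- **(A1)** To prove that theorem in its full generality by averaging one deterministic inequality. The proof uses no conditional distributions given the centre and assumes no earlier coverage result.
- **(A2)** To find the best possible coefficients in the bound.
- **(A3)** To obtain the two-sided guarantee for smoothed RLCP from the same argument.

The rank inequality that we start from is due to Harrison (2012), and we include its two-line proof. Our contribution is the direct passage from that inequality to the guarantee for an unknown shift.

**Organization of the paper.** Section 2 recalls the method. Section 3 achieves (A1) and compares the proof with the original. Section 4 discusses related work and achieves (A2). Appendix A achieves (A3).

## 2 Randomly localized conformal prediction

Fix $\alpha\in(0,1)$ and a pretrained score $s:\mathcal X\times\mathcal Y\to\mathbb R$, and let $S_i=s(X_i,Y_i)$. Let $H:\mathcal X\times\mathcal X\to[0,\infty)$ be a kernel, not necessarily symmetric, such that each $H(x,\cdot)$ is a probability density with respect to a measure $\nu$. We write $\|x-x'\|$ for the distance on $\mathcal X$. All given sets and functions are measurable, $\infty\cdot0=0$, and sums run over $\{1,\dots,n+1\}$ unless indicated otherwise.

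Abbreviate $X=X_{n+1}$. Given the data, RLCP draws a centre $\widetilde X$ from the density $H(X,\cdot)$ and outputs $\widehat C_n=\{y:s(X,y)\le\widehat q\}$, where

$$
\widehat q=\operatorname{Quantile}_{1-\alpha}\Big(\sum_{i\le n}w_i\delta_{S_i}+w_{n+1}\delta_{+\infty}\Big),
\qquad
w_i=\frac{H(X_i,\widetilde X)}{\sum_jH(X_j,\widetilde X)}.
$$

The quantile is the smallest value at which the distribution function reaches $1-\alpha$. The weights are well defined because $H(X,\widetilde X)>0$ almost surely.

### 2.1 Miscoverage in terms of weighted ranks

For any fixed centre $t\in\mathcal X$, flag the points whose scores lie in the weighted upper tail:

$$
e_i(t)=\mathbf 1\Big\{\sum_jH(X_j,t)\mathbf 1\{S_j\ge S_i\}\le\alpha\sum_jH(X_j,t)\Big\}.
$$

We have $S_{n+1}>\widehat q$ exactly when the scores strictly below $S_{n+1}$ carry weight at least $1-\alpha$. Equivalently, the remaining scores, including $S_{n+1}$, carry weight at most $\alpha$. Hence

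$$
\mathbf 1\{Y_{n+1}\notin\widehat C_n\}=e_{n+1}(\widetilde X). \tag{2}
$$

## 3 Theoretical guarantees

Theorems 1–3 below are those of Hore and Barber (2025), with the same numbering.

### 3.1 Marginal coverage and a key inequality

**Proposition 1** (Harrison, 2012, Lemma 3). *For every dataset and every $t\in\mathcal X$,*

$$
\sum_iH(X_i,t)\,\big(e_i(t)-\alpha\big)\le0.
$$

*Proof.* This is clear if no point is flagged. Otherwise, let $k$ be a flagged index with the smallest score. Then

$$
\sum_iH(X_i,t)\,e_i(t)\le\sum_iH(X_i,t)\mathbf 1\{S_i\ge S_k\}\le\alpha\sum_iH(X_i,t).\qquad\square
$$

Sums of this form are easy to average. Let $f_i(t)=f(X_i,e_i(t),t)$ for a fixed function $f$, with $f\geq 0$ or $\mathbb E|f_{n+1}(\widetilde X)|<\infty$. Then

$$
\mathbb E\int\sum_iH(X_i,t)\,f_i(t)\,\mathrm d\nu(t)=(n+1)\,\mathbb E\big[f_{n+1}(\widetilde X)\big]. \tag{3}
$$

Indeed, the term $i=n+1$ equals $\mathbb E[f_{n+1}(\widetilde X)]$ by the definition of $\widetilde X$. Swapping data points $i$ and $n+1$ shows that every other term has the same value.

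**Theorem 1** (Marginal coverage). *For every $P$, we have $\mathbb P\{Y_{n+1}\in\widehat C_n\}\ge1-\alpha$.*

*Proof.* Take $f_i=e_i-\alpha$ in (3), and use Proposition 1 and (2). $\square$

### 3.2 Test-conditional coverage

Let $\operatorname{bd}_r(B)$ be the set of points of $B$ whose distance from $B^c$ is at most $r$.

**Theorem 2** (Test-conditional coverage). *For every $P$ and every $B\subseteq\mathcal X$ with $P_X(B)>0$,*

$$
\mathbb P\{Y_{n+1}\in\widehat C_n\mid X\in B\}\ge1-\alpha-\frac{\inf_{\epsilon>0}\big\{\mathbb P\{\|X-\widetilde X\|>\epsilon\}+P_X(\operatorname{bd}_{2\epsilon}(B))\big\}}{P_X(B)}.
$$

We will deduce this from the main theorem, to which we now turn.

### 3.3 Coverage under an unknown covariate shift

The size and local variation of $g$ are measured by

$$
\|g\|_\infty=\sup_{x\in\mathcal X}g(x),
\qquad
L_{g,r,A}=\sup_{x,x'\in A,\ \|x-x'\|\le r}\frac{|g(x)-g(x')|}{r},
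$$

with $L_{g,r,\varnothing}=0$.

**Theorem 3** (Robustness to covariate shift). *For every $P$ and every $g:\mathcal X\to[0,\infty)$ with $0<\mathbb E[g(X)]<\infty$,*

$$
\mathbb P_g\{Y_{n+1}\in\widehat C_n\}\ge1-\alpha-
\frac{\inf_{A\subseteq\mathcal X,\,\epsilon>0}\big\{\epsilon L_{g,2\epsilon,A}+\|g\|_\infty\mathbb P\{\|X-\widetilde X\|>\epsilon\}+\|g\|_\infty P_X(A^c)\big\}}{\mathbb E[g(X)]}.
$$

*Proof.* Fix $A$ and $\epsilon$. We may assume that $L=L_{g,2\epsilon,A}$ is finite. The expression inside the infimum is $\mathbb E[b(X,\widetilde X)]$, where

$$
b(x,t)=\epsilon L+\|g\|_\infty\mathbf 1\{\|x-t\|>\epsilon\}+\|g\|_\infty\mathbf 1\{x\notin A\}.
$$

Fix the data and a centre $t$. The set $A_t=\{x\in A:\|x-t\|\le\epsilon\}$ has diameter at most $2\epsilon$, so the infimum and supremum of $g$ on $A_t$ differ by at most $2\epsilon L$. Let $c$ be their midpoint, or let $c=0$ if $A_t$ is empty. Then $|g-c|\le\epsilon L$ on $A_t$. Elsewhere $|g-c|\le\|g\|_\infty$, because $g$ and $c$ both lie in $[0,\|g\|_\infty]$. Thus $|g(x)-c|\le b(x,t)$ for every $x$.

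Since $c\ge0$, Proposition 1 gives the first inequality below, and $|e_i(t)-\alpha|\le1$ gives the second:

$$
\begin{aligned}
\sum_iH(X_i,t)\,g(X_i)\big(e_i(t)-\alpha\big)
&\le\sum_iH(X_i,t)\big(g(X_i)-c\big)\big(e_i(t)-\alpha\big)\\
&\le\sum_iH(X_i,t)\,b(X_i,t).
\end{aligned} \tag{4}
$$

Averaging the first and last sums by (3), we obtain

$$
\mathbb E\big[g(X)\big(e_{n+1}(\widetilde X)-\alpha\big)\big]\le\mathbb E\big[b(X,\widetilde X)\big].
$$

By (1) and (2), the left side is $\mathbb E[g(X)]\,\big(\mathbb P_g\{Y_{n+1}\notin\widehat C_n\}-\alpha\big)$. $\square$

The constant $c$ disappears before we integrate, so we need not check that it is measurable in $t$. The proof also applies unchanged to exchangeable data, if (1) is taken as the definition of $\mathbb P_g$.

*Proof of Theorem 2.* For each $\epsilon>0$, apply Theorem 3 with $g=\mathbf 1_B$ and $A=\mathcal X\setminus\operatorname{bd}_{2\epsilon}(B)$. Every point of $A\cap B$ is more than $2\epsilon$ away from $B^c$, so $L_{g,2\epsilon,A}=0$. Also $\|g\|_\infty=1$ and $\mathbb E[g(X)]=P_X(B)$. $\square$

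#### 3.3.1 A closer look: what has been removed

The original proof of Theorem 3 has five steps.

1. Compute the law of the test point given $\widetilde X$, with and without the shift.
2. Apply the WCP theorem conditionally on $\widetilde X$.
3. Build an auxiliary joint law from the shifted marginal of $\widetilde X$ and the unshifted conditional law of the data. Bound the loss of coverage by an expected total variation distance.
4. Evaluate that distance using a Radon–Nikodym derivative and a change of measure for $\widetilde X$.
5. Introduce a conditionally independent copy $X'$ of $X$ through Jensen's inequality, and bound $|g(X)-g(X')|$ by a union bound over both copies.

Proposition 1 and the symmetry in (3) are the elementary facts behind the theorem cited in Step 2, and we have proved both. Steps 1, 3 and 4 are gone. Step 5 is replaced by the pointwise bound $|g-c|\le b$.

The saving comes from the freedom to choose $c$. Suppose that we instead use $c(\widetilde X)=\mathbb E[g(X)\mid\widetilde X]$ in the first line of (4). Then $D=g(X)-c(\widetilde X)$ has mean zero, and averaging gives

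$$
\mathbb E\big[g(X)\big(e_{n+1}(\widetilde X)-\alpha\big)\big]\le\mathbb E\big[D\,e_{n+1}(\widetilde X)\big]\le\mathbb E[\max\{D,0\}]=\tfrac12\mathbb E|D|.
$$

After division by $\mathbb E[g(X)]$, this is the total variation bound reached in Steps 3 and 4. But a conditional mean depends on values of $g$ outside $A_t$, so it need not be close to $g$ on $A_t$. The second copy in Step 5 deals with this difficulty. For the midpoint, the difficulty does not arise.

## 4 Discussion and extensions

The robustness of RLCP thus follows from an inequality, (4), that holds for each dataset and each centre. We now place this argument among earlier ones, and then use it to sharpen the bound.

### 4.1 Related work

**Weighted ranks.** Harrison (2012) combined Proposition 1 with a change of measure and symmetrization to prove the validity of importance sampling p-values. Our use of (1) and (3) follows that argument, which treats correctly specified weights. A similar weighted count appears in Barber et al. (2023). Angelopoulos et al. (2024, Chapter 7) give a textbook account of weighted conformal methods.

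**Misspecified weights.** Lei and Candès (2021) bound the coverage lost by WCP in terms of the $L^1$ error of its weights. Barber and Tibshirani (2025) give a general total variation bound in a framework that includes RLCP. Min et al. (2026, Theorem 1) give a bound in terms of normalized sample weights. To obtain Theorem 3 from such results, one must still identify the relevant conditional law and estimate the resulting distance.

Two other ingredients of our proof are familiar. Gibbs et al. (2025) express coverage under a shift through the product of $g$ and a centred coverage indicator. Subtracting the midpoint of a range is a standard device for covariance inequalities of the type due to Grüss (1935).

**Further theory for RLCP.** Min et al. (2026) and Conrad et al. (2026) derive conditional coverage rates under regularity assumptions on the score distribution. Hore et al. (2026) extend the method to several data sources, building on its validity conditional on $\widetilde X$. We know of no earlier proof of Theorem 3 simpler than the original.

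### 4.2 Can the coefficients be improved?

The midpoint treats positive and negative errors alike, although $e_i-\alpha$ lies in the asymmetric interval $[-\alpha,1-\alpha]$. Accounting for this gives the best coefficients. Let $\kappa=\max\{\alpha,1-\alpha\}$.

**Proposition 2** (Optimal coefficients). *Theorem 3 remains true when the expression inside the infimum is replaced by*

$$
C_1\,\epsilon L_{g,2\epsilon,A}+C_2\,\|g\|_\infty\mathbb P\{\|X-\widetilde X\|>\epsilon\}+C_3\,\|g\|_\infty P_X(A^c), \tag{5}
$$

*with $C_1=2\alpha(1-\alpha)$ and $C_2=C_3=\kappa$. Among coefficients depending only on $\alpha$, none of the three can be decreased, even if the other two are increased.*

For example, at $\alpha=0.1$ the coefficient of the first term falls from $1$ to $0.18$.

*Proof.* In the proof of Theorem 3, multiply the three terms of $b$ by $C_1,C_2,C_3$. Let $m$ and $u$ be the infimum and supremum of $g$ on $A_t$, and take $c=\alpha m+(1-\alpha)u$. As before, take $c=0$ if $A_t$ is empty. For $x\in A_t$ and $e\in[0,1]$,

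$$
-(1-\alpha)(u-m)\le g(x)-c\le\alpha(u-m),\qquad-\alpha\le e-\alpha\le1-\alpha.
$$

Hence $(g(x)-c)(e-\alpha)\le\alpha(1-\alpha)(u-m)\le C_1\epsilon L$. For $x\notin A_t$, the product is at most $\kappa\|g\|_\infty$. So (4) holds with the new $b$, and averaging proves the bound.

For optimality, let $\mathcal X=\{-1,0,1\}\subset\mathbb R$ with counting measure $\nu$. Fix $t_0\in\mathcal X$ and $0<p<\alpha$, and set

$$
P_X=(1-p)\delta_{-1}+p\delta_1,\qquad s(x,y)=x,\qquad g(x)=\tfrac{1+x}2,\qquad H(x,t)=\mathbf 1\{t=t_0\}.
$$

Then $\mathbb E[g(X)]=p$, $\|g\|_\infty=1$, and all weights are equal. Under $\mathbb P_g$ the test feature is $1$, so miscoverage occurs exactly when

$$
1+\#\{i\le n:X_i=1\}\le\alpha(n+1).
$$

By the law of large numbers, this event has probability tending to one as $n\to\infty$. Any valid coefficients must therefore make (5) at least $p(1-\alpha)$ for each of the following choices.

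| $t_0$ | $\epsilon$ | $A$ | Value of (5) |
|---|---|---|---|
| $0$ | $1$ | $\mathcal X$ | $C_1/2$ |
| $-1$ | $1/4$ | $\mathcal X$ | $C_2\,p$ |
| $1$ | $1/4$ | $\mathcal X$ | $C_2(1-p)$ |
| $0$ | $1$ | $\{-1\}$ | $C_3\,p$ |
| $0$ | $1$ | $\{1\}$ | $C_3(1-p)$ |

Letting $p\uparrow\alpha$ gives $C_1\ge2\alpha(1-\alpha)$ and $C_2,C_3\ge\kappa$. $\square$

## A Smoothing and two-sided guarantees

For a centre $t$, define the total weight, the weight above $S_i$, and the weight tied with $S_i$:

$$
W(t)=\sum_jH(X_j,t),\qquad a_i(t)=\sum_{j:S_j>S_i}H(X_j,t),\qquad d_i(t)=\sum_{j:S_j=S_i}H(X_j,t).
$$

Smoothed RLCP (Hore and Barber, 2025, Appendix B) draws an independent $U\sim\operatorname{Uniform}[0,1]$. By definition, its prediction set $\widehat C_n^{\mathrm{sm}}$ omits $Y_{n+1}$ exactly when

$$
a_{n+1}(\widetilde X)+U\,d_{n+1}(\widetilde X)\le\alpha W(\widetilde X).
$$

Hore and Barber state the following result with $C_1=C_2=C_3=1$.

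**Theorem A.1** (Robustness of smoothed RLCP). *Under the assumptions of Theorem 3, let $\Delta$ be the infimum of (5) over $A$ and $\epsilon$, with the coefficients of Proposition 2. Then*

$$
\Big|\mathbb P_g\{Y_{n+1}\in\widehat C_n^{\mathrm{sm}}\}-(1-\alpha)\Big|\le\frac{\Delta}{\mathbb E[g(X)]}.
$$

*Proof.* Redefine

$$
e_i(t)=\int_0^1\mathbf 1\{a_i(t)+v\,d_i(t)\le\alpha W(t)\}\,\mathrm dv\in[0,1].
$$

Then (2) holds for $\widehat C_n^{\mathrm{sm}}$ after averaging over $U$, and (3) is unchanged.

Fix $t$. A group of tied scores, with common values $a$ and $d$, contributes to $\sum_iH(X_i,t)e_i(t)$ the length of $[a,a+d]\cap[0,\alpha W(t)]$. The intervals $[a,a+d]$ tile $[0,W(t)]$, so these contributions sum to $\alpha W(t)$. Thus Proposition 1 holds with equality, and so does the first line of (4).

The proof of Proposition 2 allowed any $e\in[0,1]$, so it gives the lower bound on coverage. For the upper bound, repeat it with $1-e_i$ and $1-\alpha$ in place of $e_i$ and $\alpha$. This substitution changes the sign of $e_i-\alpha$, and it preserves both the equality in Proposition 1 and the three coefficients. $\square$
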